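# Program Lengths of Finite Functions and of Their Small Samples

Claude

*Autonomous unpublished manuscript*

A representative sample of a function, in the sense of Schubert, needs as long a program as the function itself. This paper asks how much of that length must already be needed by some sample of only $k$ elements. Programs are binary strings for an optimal universal machine, and may diverge outside the domain of the function to be computed. Suppose that all $k$-element samples of an $l$-element function have programs of at most $n$ bits, where $2\le k\le l$. It is shown that the function has a program of $(\lceil (l-1)/(k-1)\rceil+1)n+O(l\log l+\log n)$ bits, however long its arguments and values are. The coefficient of $n$ cannot be lowered below $(l-1)/(k-1)$. For binary-valued functions and $k=2$, the worst case is found to be $(l-1)n-l\log_2\min(l,n)$ to within $O(l+\log n)$ bits, for all large $n$ and all $l$ up to a doubly exponential bound. Here the factor $l-1$ is due to divergence, since $n+l+O(\log l+\log n)$ bits suffice with a halting oracle. If the number of elements is unrestricted, the worst case is doubly exponential in $n$ for fixed $k\ge2$. For $n\le k\le 2^n$ it is $2^n/k$, up to factors polynomial in $n$.

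## 1. Introduction

Schubert (1974) showed that every programmable function has a finite "representative sample," all of whose minimal programs compute the whole function. Such a sample accounts for the entire program length of the function. Closely related samples are now studied as teaching sets for learners that prefer short programs (Hernández-Orallo and Telle, 2018). It is natural to ask what happens when samples are too small to be representative. If any two entries of a table can be reproduced by a short program, how long can the shortest program for the table be?

For tuples of strings the corresponding question has a standard answer. Up to logarithmic terms, an $l$-tuple is at most $l/k$ times as complex as its most complex $k$-element subtuple (Han, 1978; Hammer *et al.*, 2000). Tables behave differently, because programs for two parts of a table do not combine into a program for their union. One must also decide which program to apply to a given argument, and the wrong one may never halt. Programs for all pairs of entries can be combined by voting, much as in the interpolation theorem of Baker and Pixley (1975). This, however, gives a factor $\binom l2$.

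Minimal programs for tables were considered by Pager (1969), and the known bounds on their length involve other parameters. Schubert's Theorem 5 programs a binary-valued table with $l$ arguments of at most $m$ bits in about $(l-1)\log m$ bits, using a decision tree. The counting method of Kleitman and Spencer (1973) reduces this to about $l+\log m$. Epstein (2021, 2023) bounds the length by the number of entries, or for general values by the sum of their conditional complexities, plus the information that the table contains about the halting problem. Neither $m$ nor this information is bounded in terms of the program lengths of small samples. The question above does not appear to have been studied.

Section 2 contains the definitions and two standard tools. In Section 3 it is shown that the factor is linear in $l$: for $k$-element samples it is at most $\lceil (l-1)/(k-1)\rceil+1$. The proof uses the *order* in which short programs halt on an argument to select a small number of samples whose programs suffice.

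In Section 4 tables are constructed for which the factor tends to $(l-1)/(k-1)$. Thus the inequality for strings fails for tables whenever $2\le k<l$. The arguments of these tables are chosen so that every short program is forced to treat them as streams of bits with no end marker.

Section 5 contains the sharpest result. For binary-valued tables and two-element samples, the worst case is determined to within a constant number of bits per entry and one logarithmic term. For fixed $l$ the factor is exactly $l-1$, the number of tests in Schubert's decision tree. Finally, Section 6 treats functions with any number of elements.

## 2. Small Samples of Programmable Functions

A *machine* is a partial recursive function of a binary string (the program) and a nonnegative integer (the input). A machine $U$ is *optimal* if for every machine $M$ there is a constant $c$ such that each $M$-program $p$ is equivalent to a $U$-program of length at most $|p|+c$. An optimal $U$ is fixed throughout, and $\phi_p$ denotes the partial function which it computes with program $p$. Logarithms are to base 2. Unless otherwise stated, constants depend only on $U$.

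DEFINITION. Functions are sets of pairs $\langle y,z\rangle$ of nonnegative integers, and may be partial. A *table* is a finite function, and a *decision table* is a table with values in $\{0,1\}$. A *sample* of $\phi$ is a finite subset of $\phi$. A string $p$ is a *program for* $\phi$ if $\phi\subseteq\phi_p$, and is *right for* an element $u$ if $u\in\phi_p$. A sample of $\phi$ is *representative* if each of its shortest programs is a program for $\phi$.

DEFINITION. $K(\phi)$ is the least length of a program for $\phi$, or $\infty$ if there is none. For $k\ge1$,
$$K_k(\phi)=\sup\{K(\eta)\mid \eta\subseteq\phi,\ \#\eta\le k\}.$$

*Remarks.* (i) $K_1(\phi)\le K_2(\phi)\le\cdots\le K(\phi)$.

(ii) If $\xi$ is a representative sample of $\phi$, then $K(\xi)=K(\phi)$. Hence $K_k(\phi)=K(\phi)$ for $k\ge\#\xi$.

(iii) $K_1$ is bounded by a constant on all binary-valued functions, so it gives no bound on $K$.

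Whenever a length bound $n\ge2$ is under discussion, $P_n$ denotes the set of programs of length at most $n$, and $T=2^{n+1}$, so that $\#P_n<T$. The set of programs in $P_n$ which are right for $u$ is written $R(u)$.

The first tool is voting by pairwise intersecting sets, familiar from distributed computing (Garcia-Molina and Barbara, 1985).

THEOREM 1. *A function $\phi$ has a program if and only if $K_2(\phi)$ is finite.*

*Proof.* Necessity is Remark (i). Suppose $K_2(\phi)\le n$. The family $\{R(u)\mid u\in\phi\}$ is finite, and any two of its members, equal or not, intersect. On input $y$, run the programs of $P_n$ in parallel until all programs in some member of the family have halted with the same output, and print that output. If $u=\langle y,z\rangle\in\phi$, this procedure halts because $R(u)$ belongs to the family. It prints $z$ because the member found intersects $R(u)$. ∎

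The second tool is the usual random covering argument. Versions of it are used by Kleitman and Spencer (1973) and Epstein (2023).

LEMMA. *Suppose that from certain parameters one can effectively find a finite set of "rules," a set of at most $Q$ "requests," where $Q\ge2$, and the relation "the rule meets the request." Suppose that under some probability distribution on the rules each request is met with probability at least $q>0$. Then, given the parameters, a rule meeting any prescribed request can be effectively specified by*
$$\log(1/q)+\log\log Q+O(1)$$
*bits.*

*Proof.* Let $t=\lfloor q^{-1}\ln Q\rfloor+1$. Since $Q(1-q)^t<1$, some list of $t$ rules contains a rule for every request. The first shortest list with this property can be found by exhaustive search. Specify the rule by its position in that list. ∎

Integer parameters will be placed at the start of a program in self-delimiting form, at logarithmic cost.

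## 3. An Upper Bound for Arbitrary Tables

Voting uses a program for every pair of entries. The next proof shows that the pairs along one suitably chosen spanning tree are enough, at the price of about $n$ further bits.

THEOREM 2. *Let $2\le k\le l$ and $n\ge2$. If $\xi$ is a table with $l$ elements and $K_k(\xi)\le n$, then*
$$K(\xi)\le\left(\left\lceil\frac{l-1}{k-1}\right\rceil+1\right)n+O(l\log l+\log n).$$

*Proof.* Put $r=\lceil(l-1)/(k-1)\rceil$.

*Histories.* Run all programs of $P_n$ on an input $y$ according to a fixed dovetailing schedule. When $p$ halts, record the *event* $(p,p^*)$, where $p^*$ is the first program to have halted with the same output as $p$. The resulting finite sequence is the *history* of $y$. It can be generated event by event, although its end cannot in general be recognized.

A *node* is any sequence of fewer than $T$ pairs of programs from $P_n$. There are at most $T^{2T}$ nodes. An element $\langle y,z\rangle$ of $\xi$ *passes through* a node $\nu$ if $\nu$ is a prefix of the history of $y$. A node is *reached* if some element of $\xi$ passes through it.

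The programs occurring in a reached node $\nu$ are divided into classes by the second components of their events. For every argument whose history extends $\nu$, this is the division according to output. Hence, if $u$ passes through $\nu$, the set $C(u,\nu)$ of programs in $\nu$ which are right for $u$ is either empty or a single class.

Call a reached node $\nu$ *settled* if all elements $u$ passing through it have the same nonempty set $C(u,\nu)$, and *open* otherwise. The empty node is open, and a reached extension of a settled node is settled.

The complete history $\nu$ of any $u\in\xi$ is settled. Indeed, let $v$ pass through $\nu$. Some program of $P_n$ is right for both $u$ and $v$. It halts on the argument of $u$ and so occurs in $\nu$, whence $C(v,\nu)=C(u,\nu)\ne\varnothing$. Let $\pi(u)$ denote the last open node through which $u$ passes.

*Partners.* Each $u\in\xi$ will be given a *partner* $u'\in\xi$, possibly equal to $u$, such that
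$$\text{no program occurring in }\pi(u)\text{ is right for both }u\text{ and }u'.\tag{1}$$

Let $\mu_1,\dots,\mu_g$ be the maximal open nodes. Since $\mu_i$ is open, there are elements $a_i,b_i$ passing through it, possibly equal, such that no program in $\mu_i$ is right for both. By maximality, $\pi(a_i)=\pi(b_i)=\mu_i$. In particular, the sets $\{a_i,b_i\}$ are disjoint. Make $a_i$ and $b_i$ each other's partners.

For any other $u$, choose $i$ such that $\mu_i$ extends $\pi(u)$. Then $u,a_i,b_i$ all pass through $\pi(u)$. If (1) failed both for $u'=a_i$ and for $u'=b_i$, these three elements would have the same nonempty class at $\pi(u)$, contrary to the choice of $a_i,b_i$. So one of $a_i,b_i$ can serve as $u'$.

Suppose that $p\in P_n$ is right for both $u$ and $u'$. Let $\nu$ be the prefix of the history of $u$ which ends with the event of $p$. By (1), $\nu$ is longer than $\pi(u)$ and is therefore settled. Since $p\in C(u,\nu)$,
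$$p\text{ is right for every element of }\xi\text{ passing through }\nu.\tag{2}$$

*Choice of samples.* Form a path on $a_1,b_1,\dots,a_g,b_g$, omitting repetitions, and join every remaining element to its partner. This gives a tree on $\xi$ with $l-1$ edges. List its edges by proceeding along the path, taking at each vertex first the edges to elements off the path and then the next edge of the path. Consecutive edges in this list share a vertex.

Cut the list into $r$ blocks of at most $k-1$ consecutive edges. Each block spans a sample of at most $k$ elements, and every $u$ lies together with $u'$ in one of these samples. Let $p_1,\dots,p_r\in P_n$ be programs for the samples.

*The program.* For each $u$, choose a $p_j$ which is right for $u$ and $u'$, and let $\nu(u)$ be the prefix of the history of $u$ ending with the event of $p_j$. Put $A=\{\nu(u)\mid u\in\xi\}$. Let $Z$ consist of the reached nodes outside $A$ which end with the event of one of $p_1,\dots,p_r$. Then $\#A\le l$ and $\#Z\le rl$.

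Let $X$ be any set of nodes containing $A$ and disjoint from $Z$. On input $y$, generate the history of $y$ until a node appears which lies in $X$ and ends with the event of some $p_j$. Then print $\phi_{p_j}(y)$. For $u=\langle y,z\rangle\in\xi$, this procedure stops at $\nu(u)$ or earlier. The node at which it stops belongs to $A$, so the output is $z$ by (2).

It remains to specify $X$. Apply the Lemma with sets of nodes as rules, and with all disjoint pairs $(A,Z)$ satisfying $\#A\le l$ and $\#Z\le rl$ as requests. Put each node into $X$ independently with probability $1/(r+1)$. Each request is then met with probability at least
$$(r+1)^{-l}\left(1-\frac1{r+1}\right)^{rl}\ge(e(r+1))^{-l}.$$
There are at most $Q=(T^{2T}+1)^{(r+1)l}$ requests, and $\log\log Q=n+O(\log l+\log n)$. Thus $X$ takes $n+O(l\log l+\log n)$ bits. The programs $p_j$ take $r(n+1)$ bits, and the parameters $n,l,r$ take $O(\log l+\log n)$. ∎

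COROLLARY 2.1. *If $\phi$ has a representative sample of $l\ge2$ elements and $K_2(\phi)\le n$, where $n\ge2$, then*
$$K(\phi)\le l\cdot n+O(l\log l+\log n).$$

This follows by applying the theorem to the sample and using Remark (ii).

## 4. Tables Much More Complex Than Their Samples

Consider a device which receives a binary string one bit at a time and is never told that the string has ended. If it gives an answer on $\sigma$, it gives the same answer on every extension of $\sigma$. A program receives its whole argument at once and is under no such restriction. Nevertheless, the restriction can be imposed on all programs up to any given length by a suitable choice of arguments.

The next theorem is in the spirit of the continuity theorem of Myhill and Shepherdson (1955), and of the comparison of programs with streams by Hoyrup and Rojas (2017). It requires no extensionality of the programs concerned.

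THEOREM 3. *There is a partial recursive function $\beta$ with the following property. For every $L\ge0$ there are distinct integers $y_\sigma$, one for each binary string $\sigma$, such that*

(a) *$\beta(y_\sigma,j)=\sigma_j$ for $1\le j\le|\sigma|$;*

(b) *if $|p|\le L$ and $\phi_p(y_\sigma)=b\in\{0,1\}$, then $\phi_p(y_\tau)=b$ for every extension $\tau$ of $\sigma$.*

*Proof.* Fix $L$, and call the code numbers of the pairs $(L,0),(L,1),\dots$ *tokens*. The *type* of a token $y$ at stage $t$ is the set of pairs $(p,b)$, with $|p|\le L$ and $b\in\{0,1\}$, such that $p$ gives output $b$ on $y$ within $t$ steps. There are finitely many types, and the type of a token can only grow.

Tokens are moved through the binary tree as follows. At stage $t$, place the token $(L,t)$ at the empty string, and then examine once, in order, each token placed so far. Suppose the token is at $\sigma$ and has current type $\theta$. If it has already been *registered* at $(\sigma,\theta)$, do nothing. Otherwise register it there. The successive tokens registered at any one pair $(\sigma,\theta)$ are treated in rotation: the first is left at $\sigma$, the second is moved to $\sigma0$, the third to $\sigma1$, the fourth is left at $\sigma$, and so on.

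Let $\beta(y,j)$ be the direction of the $j$th move of token $y$, if that move is ever made. The process is effective uniformly in $L$, and $L$ can be read from $y$. Hence $\beta$ is partial recursive.

Call $(\sigma,\theta)$ *busy* if infinitely many tokens are registered there. Some type is busy at the empty string. If $(\sigma,\theta)$ is busy and $b\in\{0,1\}$, then infinitely many tokens whose types contain $\theta$ arrive at $\sigma b$. So $(\sigma b,\theta')$ is busy for some $\theta'\supseteq\theta$. By induction on $|\sigma|$, one can therefore choose types $\theta_\sigma$ such that $\theta_\sigma$ is maximal under inclusion among the types busy at $\sigma$, and $\theta_\sigma\subseteq\theta_{\sigma b}$.

Infinitely many tokens are registered at $(\sigma,\theta_\sigma)$ and left at $\sigma$. If the type of such a token later grows, the token is registered at some $(\sigma,\theta')$ with $\theta'\supsetneq\theta_\sigma$. None of these finitely many pairs is busy, so this happens to only finitely many tokens. Let $y_\sigma$ be one of the others. It remains at $\sigma$ forever, which gives (a) and distinctness. Its final type is $\theta_\sigma$, which gives (b). ∎

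DEFINITION. Fix $L$ and arguments as in Theorem 3. Let $\rho$ be a binary string, $\sigma\in\{0,1\}^D$, and $J\subseteq\{1,\dots,D\}$. Write $\sigma[j]=\sigma_1\cdots\sigma_{j-1}(1-\sigma_j)$. The decision table
$$\{\langle y_{\rho\sigma},0\rangle\}\cup\{\langle y_{\rho\sigma[j]},1\rangle\mid j\in J\}$$
is a *comb* with *base* $\rho$, *length* $D$, and $\#J$ *teeth*.

None of the strings indexing the arguments of a comb is a prefix of another.

COROLLARY 3.1. *Let $\rho_1,\dots,\rho_g$ be distinct strings of equal length, and let $0\le s_i\le D$ for $1\le i\le g$. For a suitable $L$ there are combs of length $D$, the $i$th having base $\rho_i$ and $s_i$ teeth, whose union $\xi$ satisfies*
$$K(\xi)\ge\sum_{i=1}^g\log\binom D{s_i}-g-1.$$

*Proof.* First fix $L$, a program $p$ with $|p|\le L$, a base $\rho$, and a number $s$ of teeth. Choose $\sigma$ and the $s$-element set $J$ uniformly and independently.

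Call a string $\tau$ *positive* if $\phi_p(y_{\rho\tau})=1$, and *risky* if $\tau0$ or $\tau1$ is positive. Let $V$ be the number of risky proper prefixes of $\sigma$, and let $E$ be the event $\phi_p(y_{\rho\sigma})=0$. By Theorem 3(b), $E$ implies that no prefix of $\sigma$ is positive. When $\sigma$ is generated bit by bit, each risky prefix is followed by a positive one with conditional probability at least $1/2$. Hence
$$\Pr(E\text{ and }V\ge v)\le2^{-v}.$$

If $p$ is a program for the comb, then $E$ holds, and for each $j\in J$ the prefix of $\sigma$ of length $j-1$ is risky. The probability of this is at most
$$\binom Ds^{-1}\sum_{v\ge s}2^{-v}\binom vs=2\binom Ds^{-1}.$$

Now put $\Lambda=\sum_i\log\binom D{s_i}-g$. If $\Lambda<1$, any combs will do. Otherwise take $L=\lfloor\Lambda\rfloor-1$ and choose the $g$ combs independently. A given program of length at most $L$ is a program for their union with probability at most $2^{-\Lambda}$. There are fewer than $2^{L+1}\le2^\Lambda$ such programs. So some union has $K(\xi)\ge L+1>\Lambda-1$. ∎

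THEOREM 4. *For all integers $l\ge2$ and $d\ge\log l$ there is a decision table $\xi$ with $l$ elements such that*
$$K(\xi)\ge(l-1)(d-\log l)-2,$$
*while $K_k(\xi)\le(k-1)d+O(k)$ for $1\le k\le l$.*

*Proof.* Apply Corollary 3.1 to a single comb with empty base, length $D=2^d$, and $l-1$ teeth. The lower bound follows from $\binom Ds\ge(D/s)^s$.

A sample with only one value is computed by a constant function. Any other sample of at most $k$ elements consists of $\langle y_\sigma,0\rangle$ and the teeth at some positions $j_1<\cdots<j_i$, where $i\le k-1$. On input $y$, compute $\beta(y,j_1),\dots,\beta(y,j_i)$ in this order. Print 1 as soon as one of them differs from the corresponding bit of $\sigma$, and print 0 if none does. By Theorem 3(a), this computes the sample.

The positions and bits occupy $i(d+1)$ bits. It is enough to prefix $i$, since $d$ can then be recovered from the length of the program. ∎

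COROLLARY 4.1. *For $2\le k\le l$, let $\lambda(l,k)$ be the infimum of the numbers $\lambda$ such that $K(\xi)-\lambda K_k(\xi)$ is bounded above on the tables with $l$ elements. Then*
$$\frac{l-1}{k-1}\le\lambda(l,k)\le\left\lceil\frac{l-1}{k-1}\right\rceil+1.$$

For fixed $l$ and large $d$, the table of Theorem 4 is more complex than each of its proper subsets. It therefore has no representative proper subset, and is a *critical sample* in Schubert's terminology.

## 5. The Number of Bits in Programs for Decision Tables

For decision tables and two-element samples, the gap in Corollary 4.1 can be closed, and the next term can be found as well.

DEFINITION. $B(n,l)$ is the supremum of $K(\xi)$ over all decision tables $\xi$ with $l$ elements and $K_2(\xi)\le n$.

THEOREM 5. *There is a constant $c$ such that, for $n\ge2c$ and $2\le l\le2^{2^{n-c}}$,*
$$B(n,l)=(l-1)n-l\log\min(l,n)+O(l+\log n).$$
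*The upper bound holds for $n\ge2c$ and every $l\ge2$.*

*Proof.* Put $a=\min(l,n)$, and let $c\ge2$ be a sufficiently large integer.

*Lower bound.* Let $D=2^{n-c}$, so that $D\ge n\ge a$. Let $g=\lceil l/a\rceil$, and write $l=\sum_{i=1}^g(s_i+1)$ with $0\le s_i<a$. Since $g\le l\le2^D$, there are $g$ distinct bases of length $D$. Let $\xi$ be the union of combs supplied by Corollary 3.1.

The strings indexing any two arguments of $\xi$ differ at some position $j\le2D$ which both possess. So every sample of at most two elements is computed by a constant, by $\beta(\cdot,j)$, or by $1-\beta(\cdot,j)$. It follows that $K_2(\xi)\le\log D+O(1)$, which is at most $n$ by the choice of $c$.

On the other hand,
$$K(\xi)\ge(l-g)(n-c-\log a)-g-1.$$
Either $g=1$ or $a=n$, and in both cases $(g-1)n<l$. Hence
$$K(\xi)\ge(l-1)n-l\log a-O(l).$$

*Upper bound.* Let $\xi$ be a decision table with $l$ elements and $K_2(\xi)\le n$. The bound is trivial for constant tables, so assume that both values occur.

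Histories are now defined with the outputs themselves. Record the event $(p,b)$ when $p\in P_n$ halts with output $b\in\{0,1\}$, and ignore other outputs. A node is a sequence of fewer than $T$ such events, so there are at most $(2T)^T$ nodes.

Call a node *mixed* if elements of both values pass through it. The empty node is mixed, and so is every prefix of a mixed node. The complete history of an element $u$ is not mixed. For if $v$ has the other value, a program right for both contributes an event to the history of $u$ which cannot occur in that of $v$. Let $\pi(u)$ be the last mixed node on the history of $u$, and $\nu(u)$ the next node on it.

Let $A=\{\pi(u)\mid u\in\xi\}$, and let $g$ now be the number of maximal mixed nodes. Each maximal mixed node equals $\pi(u)$ for at least two elements $u$. Consequently $\#A\le l-g$, the mixed nodes are exactly the prefixes of members of $A$, and there are at most $gT$ mixed nodes.

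Let $G$ be the set of reached nodes which are immediate successors of members of $A$. A member of $G$ which is not mixed has the form $\nu(u)$, so there are at most $l$ of these. The mixed nodes form a rooted tree with $g$ leaves, so the members of $A$ have at most $\#A+g-1<l$ mixed immediate successors altogether. Thus $\#G\le2l$. Label each mixed member of $G$ with $*$, and each other member with the common value of the elements passing through it.

A rule is a pair $(X,h)$, where $X$ is a set of nodes and $h$ maps nodes into $\{0,1,*\}$. It is applied to $y$ by generating the history of $y$ until a node $\nu$ appears whose immediate predecessor is in $X$ and for which $h(\nu)\ne *$. The output is $h(\nu)$. Suppose that
$$X\text{ contains }A\text{ and no other prefix of a member of }A,\qquad h\text{ agrees with the labels on }G.\tag{3}$$
Then on the argument of each $u\in\xi$ the rule stops exactly at $\nu(u)$, with the correct output.

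For the parameters $n,l,g$, take as requests all pairs consisting of a set $A$ of at most $l-g$ nodes with $g$ maximal members, and a labelled set $G$ of at most $2l$ immediate successors of members of $A$. A rule meets a request if (3) holds.

Choose the values of $h$ uniformly and independently, and put each node into $X$ independently with probability $\epsilon=a/(8T)$. Since $1-\epsilon\ge4^{-\epsilon}$, each request is met with probability at least
$$\epsilon^{\,l-g}(1-\epsilon)^{gT}3^{-2l}\ \ge\ \epsilon^{\,l-g}\,2^{-ga/4}\,3^{-2l}.$$
Call the right side $q$. Using $\log a+a/4\le a$, one obtains
$$\log(1/q)\le(l-g)n+ga-l\log a+O(l).\tag{4}$$

*Case 1: $g\ge2$.* A request is determined by at most $3l$ nodes and their labels, so one may take $\log\log Q\le n+O(\log l+\log n)$. By the Lemma and (4),
$$K(\xi)\le(l-1)n-(g-2)(n-a)+2a-l\log a+O(l+\log n).$$
This is the required bound, since $a\le n$ and $a\le l$.

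*Case 2: $g=1$.* The mixed nodes now form a single chain. Distinct mixed nodes therefore have distinct lengths, and distinct members of $G$ differ in length or in their last event.

Restrict the rules so that membership in $X$ depends only on the length of a node, and $h$ depends only on its length and last event. Make the random choices independently for each length and for each pair (length, event), respectively. Then (4) remains valid.

A request can now be described by at most $l-1$ lengths and at most $2l$ labelled pairs (length, event). These take $O(l\cdot n)$ bits, so $\log\log Q=O(\log l+\log n)$. The Lemma and (4) give
$$K(\xi)\le(l-1)n+a-l\log a+O(l+\log n),$$
as required. ∎

The lower bound depends on the fact that a program for two entries may diverge on a third. If divergence can be detected, or does not occur, the factor $l-1$ disappears.

THEOREM 6. *Let $\xi$ be a decision table with $l\ge2$ elements, and let $n\ge2$.*

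(a) *If $K_2(\xi)\le n$, then $\xi$ has a program of length at most $n+l+O(\log l+\log n)$ on a fixed machine with an oracle for the halting problem.*

(b) *If each two-element sample of $\xi$ has a program of length at most $n$ on a machine $M$ which always halts, then $K(\xi)\le n+l+O(\log l+\log n)$. Here the implied constant may depend on $M$.*

*Proof.* Let the *signature* of $y$ be the set of programs of length at most $n$ which give output 1 on $y$. In (a) these are $U$-programs, and the signature is computable with the oracle. In (b) they are $M$-programs, and it is computable outright. In both cases, arguments to which $\xi$ assigns different values have different signatures.

Take as rules the maps from subsets of $P_n$ into $\{0,1\}$, and as requests the prescriptions of between 1 and $l$ values of such a map. The Lemma applies with $q=2^{-l}$ and $Q=2^{(T+1)l}$. ∎

## 6. Functions with Any Number of Elements

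The proof of Theorem 1 yields a bound on $K(\phi)$ which does not depend on the number of elements of $\phi$. This section determines the order of growth of the best such bound. It changes from doubly to singly exponential when the sample size is close to $n$.

DEFINITION. $F(n,k)$ is the supremum of $K(\phi)$ over all functions $\phi$, finite or infinite, with $K_k(\phi)\le n$.

The upper bounds below use the halving argument of exact learning (see Hegedüs, 1995). The first lower bound uses the independent families of Kleitman and Spencer (1973). The second uses the following form of a result of Frankl (1978); see also Frankl and Tokushige (2018). Suppose that any two members of a family of subsets of a finite set have at least $t$ common points. Then a random subset, containing each point independently with probability $\alpha<1/2$, belongs to the family with probability at most $(\alpha/(1-\alpha))^t$.

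THEOREM 7. *For all sufficiently large $n$,*

(a) *$\log\log F(n,k)=n-k+O(\log n)$ if $2\le k\le n$;*

(b) *$\log F(n,k)=n-\log k+O(\log n)$ if $n\le k\le2^n$.*

*Proof. Upper bounds.* Let $\phi$ be nonempty with $K_k(\phi)\le n$. Start with $R=P_n$. While there is an element $u\in\phi$ with $\#(R\cap R(u))\le\#R/2$, replace $R$ by $R\cap R(u)$, but make at most $k-2$ replacements.

If fewer than $k-2$ replacements are made, a strict majority of the final $R$ is right for each element of $\phi$. Then $\phi$ is computed by waiting for a strict majority to agree, and $R$ can be described in $T$ bits. Otherwise $\#R<2^{n-k+3}$, and any two of the sets $R\cap R(u)$ intersect, because $K_k(\phi)\le n$. The family of these sets takes $2^{\#R}$ further bits, and the procedure of Theorem 1 applies to it. Thus
$$F(n,k)\le2^{n+1}+2^{2^{n-k+3}}+O(\log n).$$
This proves the upper bound in (a), and in (b) for $k\le2n+2$.

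For $k>2n+2$, let $\epsilon=(n+1)/k<1/2$. Start again with $R=P_n$, and replace $R$ by $R\cap R(u)$ as long as some $u\in\phi$ has $\#(R-R(u))>\epsilon\,\#R$. After $k$ replacements one would have $\#R<Te^{-(n+1)}<1$, contradicting $K_k(\phi)\le n$. So the process stops with $R\ne\varnothing$, and for each $u$ at most $d=\lfloor\epsilon\,\#R\rfloor$ programs of $R$ fail to be right.

Since $2d<\#R$, one can select $2d+1$ programs from $R$ and compute $\phi$ by their majority. For $k\le2^n$ this takes
$$(2d+1)(n+1)+O(\log n)=O(n^22^n/k)$$
bits.

*Lower bounds.* Code finite sets $Y$ of integers by the numbers $\sum_{j\in Y}2^j$. Choose a constant $c'$ such that, with $W=2^{n-c'}$, each test "Is $j\in Y$?" with $j<W$ has a program of length at most $n$. All sets below are subsets of $\{0,\dots,W-1\}$. Note that $F(n,k)\ge2$ for large $n$, as is seen from any fixed table of complexity at least 2.

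For (a), put $x=W/(k2^k)$. If $x<4$, then $n-k=O(\log n)$ and there is nothing more to prove. Otherwise choose $m=\lfloor2^{x-1}\rfloor$ sets uniformly and independently. A prescription of binary values for between 1 and $k$ of these sets is realized by none of the $W$ tests with probability at most $\exp(-W/2^k)$. There are at most $(2m)^k\le2^{W/2^k}$ prescriptions, so for some choice of the sets all prescriptions are realized. In particular, the sets are distinct.

Each of the $2^m$ decision tables on these sets has $K_k\le n$. The tables require distinct programs, so $F(n,k)\ge m$. Hence
$$\log\log F(n,k)\ge\log(x/2)=n-k-O(\log n).$$

For (b), put $d=\lfloor W/(4k)\rfloor$. For each set $S$ with $\#S>W/4$, define a decision table by
$$\xi_S(Y)=\begin{cases}1&\text{if }\#(S-Y)\le d,\\ 0&\text{if }\#(S\cap Y)\le d,\end{cases}$$
leaving it undefined otherwise. The two cases are exclusive, since $\#S>kd\ge2d$. At most $d$ of the tests $j\in S$ fail on any one element of $\xi_S$. Therefore $K_k(\xi_S)\le n$.

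If $\#(S\cap S')\le d$, then $\xi_S(S)=1$ and $\xi_{S'}(S)=0$. So any two sets whose tables have a common program share at least $d+1$ points. By Frankl's bound with $\alpha=1/3$, the sets served by one program have total probability at most $2^{-d-1}$. For large $W$, the sets with more than $W/4$ points have total probability at least $1/2$. At least $2^d$ programs are therefore needed, and $F(n,k)\ge d$. Together with $F(n,k)\ge2$, this gives
$$\log F(n,k)\ge n-\log k-O(1).\qquad∎$$

## 7. Concluding Remarks

On an optimal machine, samples too small to represent a table still account for a definite share of its program length. For decision tables with a fixed number $l\ge2$ of entries, some pair of entries accounts for the fraction $1/(l-1)$, up to a logarithmic term, and no larger fraction can be guaranteed. The upper and lower bounds have the same source: programs for different samples may be combined according to the order in which they halt, and on suitable arguments nothing substantially better is possible.

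The exact value of $\lambda(l,k)$ for $2\le k<l$ has not been determined. Corollary 4.1 places it in an interval of length less than 2. In particular, for tables with arbitrary integer values and $l\ge3$, it remains open where $\lambda(l,2)$ lies between $l-1$ and $l$.
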